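# How Much of the DAG Posterior Can Candidate Parents Cover?

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable samplers for Bayesian learning of directed acyclic graphs (DAGs) restrict each node to $K$ candidate parents. We study how much posterior mass the best candidates retain under the BGe score, with $n$ nodes and $N$ data points. On every standardized data set, the retained mass is at most $\exp(-\Omega(n/\sqrt N))$ if $K\le n/2$. For sparse, shallow, strongly faithful networks we find a sharp law. For any $K$ between a constant and $n^{o(1)}$, optimal candidates retain mass $p^{1/\sqrt2}+o(1)$, where $p$ is the posterior probability of the true Markov equivalence class. Thus they cover the posterior only when a single class already carries it, which takes $N\gg n^2\log n$. A polynomial-time selection rule attains the law. Allowing $q$ parents outside the candidates lowers the threshold to $n^{2/(q+1)}\log n$, so one such parent achieves what $n^{0.99}$ candidates cannot.

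## 1 Introduction

The purpose of averaging over DAGs is to account for uncertainty about the structure. To make averaging feasible on many variables, the samplers *BiDAG* [10] and *Gadget* [17] assign each node a few candidate parents, an idea that originates in score maximization [5]. Viinikka, Hyttinen, Pensar, and Koivisto [17] call the posterior mass of the remaining DAGs the *coverage*. They ask how large a $K$ is affordable, and they pose the problem of maximizing the coverage. For a node-wise variant, the *mean coverage*, they compute optimal candidates on about 20 nodes and find that these often do well.

The value of the optimum on larger networks appears not to have been studied. Greenberg, Campbell, and Craiu [7] bound the error of a restricted sampler in terms of the omitted mass. From the figures reported in [17], they also suggest that this mass suffers from a curse of dimensionality. Nikzad et al. [11] prune parent sets while provably keeping most of the mass, and they measure empirically how many sets survive. Consistency theorems [3, 18] give conditions under which one structure takes all the mass, but they do not describe how the rest is distributed.

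We address the following questions.

**Q1** *Are there data on which few candidates suffice?* Not unless $N$ is at least of order $n^2$. We give an explicit bound that holds for every data set and every selection method, and we extend it to arbitrary lists of parent sets (Theorem 2).

**Q2** *What do optimal candidates cover?* For a class of Gaussian networks we determine the maximum coverage asymptotically, and we attain it in polynomial time (Theorem 3, the main result). With $K=n^\kappa$ and abundant data, the best candidates lose a fraction $\sqrt{(1-\kappa)/2}$ of the mass outside the true equivalence class. For bounded $K$ this is 71%, regardless of the network and the edge penalty.

**Q3** *What helps, if more candidates do not?* We find the sample size threshold for any fixed number of parents outside the candidates (Theorem 7, Table 1). The extensions implemented in *Gadget* and *BiDAG* differ by a factor of $n$. We also determine how many parent sets per node any list-based method needs (Corollary 8).

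**Table 1:** Sample size at which the optimal coverage passes from 0 to 1, under the assumptions of Section 4.1. Here $K$ is anywhere between the maximum degree and $n^{1-\delta}$.

| Admissible parent sets | Sets per node | Threshold for $N$ |
|---|---|---|
| Subsets of the candidates | $2^K$ | $n^2\log n$ |
| Also all sets of size at most 3 (*Gadget*)† | $2^K+O(n^3)$ | $n^2\log n$ |
| One outside parent (*BiDAG*) | $O(2^Kn)$ | $n\log n$ |
| $q$ outside parents | $O(2^Kn^q)$ | $n^{2/(q+1)}\log n$ |

† Provided that a constant fraction of the nodes have at least three parents.

Two known ideas underlie the analysis. Johnson and Rossell [8] showed, for regression, that many superfluous covariates with Bayes factors of order $N^{-1/2}$ can together outweigh the true model. Section 3 adapts that argument to DAGs. Sums of such Bayes factors are heavy-tailed, and we handle them by truncation, as is usual for sums of random exponentials [2].

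## 2 Preliminaries

Let $V=\{1,\dots,n\}$, and write $S+j$ for $S\cup\{j\}$. We count a node among its own ancestors and descendants. Logarithms are natural.

The posterior probability of a DAG $G$ is $\pi(G)/Z$, where $Z$ is the normalizing constant and
$$\pi(G)=\prod_i\pi_i(\mathrm{pa}_G(i)),\qquad \pi_i(S)=\omega^{s}\binom{n-1}{s}^{-1}\ell_i(S),\qquad s=|S|\le D .$$
Larger parent sets have score zero. The prior of [17] has $\omega=1$ and $D=n-1$. We also allow an edge penalty $0<\omega\le1$ and a smaller maximum indegree $D$. Thresholds stated in terms of $N$ refer to $\omega=1$. Put
$$\varepsilon:=\omega/\sqrt N .$$

As in [17], the data are standardized and $\ell_i$ is the BGe score [6, 9] with $\alpha_w=n+2$ and $T=I/2$. We take the prior mean to be zero. Let $\hat\Sigma$ be the sample correlation matrix, $R=I/2+N\hat\Sigma$, and $R_{i|S}=R_{ii}-R_{iS}R_{SS}^{-1}R_{Si}$. By Equations (1) and (2) of [9], up to a factor independent of $S$,
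$$\ell_i(S)=2^{-s}\,\frac{\Gamma((N+s+3)/2)}{\Gamma((s+3)/2)}\,|R_{SS}|^{-1/2}\,R_{i|S}^{-(N+s+3)/2}.\tag{1}$$
Markov equivalent DAGs have the same multiset of indegrees [17, Suppl. D.1], and hence the same score.

For candidate sets $C=(C_i)$, let $Z(C)$ be the total score of the DAGs with $\mathrm{pa}(i)\subseteq C_i$ for all $i$. The *coverage* of $C$ is $Z(C)/Z$. It equals one minus the total variation distance between the restricted and the full posterior. Let
$$Z_K:=\max\{Z(C):|C_i|\le K\text{ for all }i\},\qquad \mathrm{cov}_K:=Z_K/Z .$$
The maximum is taken after seeing the data. We define the coverage of arbitrary lists of admissible parent sets in the same way.

## 3 Coverage on arbitrary data

Let $g(x)=\Gamma((x+1)/2)/\Gamma(x/2)$. Since $g$ is increasing and $g(x)g(x+1)=x/2$, we have $\sqrt{(x-1)/2}\le g(x)\le\sqrt{x/2}$. Define
$$a_s:=\frac{s+1}{2\sqrt2\,g(s+3)}\ \ge\ \frac{s+1}{2\sqrt{s+3}} .$$
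The smallest of these numbers is $a_0=\sqrt{\pi/32}>0.313$.

**Lemma 1.** *For all data, if $s=|S|<D$ and $j\notin S+i$, then $\pi_i(S+j)\ge\frac{a_s\varepsilon}{n-1}\,\pi_i(S)$.*

*Proof.* By (1),
$$\frac{\pi_i(S+j)}{\pi_i(S)}=\frac{\omega(s+1)}{n-1-s}\cdot\frac{g(N+s+3)}{2g(s+3)\sqrt{R_{i|S}R_{j|S}}}\cdot\Big(\frac{R_{i|S}}{R_{i|S+j}}\Big)^{(N+s+4)/2}.\tag{2}$$
The last factor is at least 1. Both $R_{i|S}$ and $R_{j|S}$ are at most $N+\frac12$. Finally, $g(N+s+3)\ge\sqrt{(N+2)/2}\ge(N+\frac12)/\sqrt{2N}$. ∎

**Theorem 2.** *The following hold for every data set.*

*(a) If $D=n-1$, then*
$$\mathrm{cov}_K\le\Big(1+\frac{a_0\varepsilon}{n-1}\Big)^{-\binom{n-K}{2}} .$$

*(b) Let $k\ge1$ and $s+k\le\min\{D,n/4\}$. Suppose each node has a list of at most $(n/4)^k/(2\,k!)$ parent sets, each of size at most $s$. Then the coverage of the lists is at most*
$$\bigg(1+\frac12\Big(\frac{\varepsilon}{8\sqrt{s+k+2}}\Big)^{k}\bigg)^{-\lfloor n/2\rfloor}.$$

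*Proof.* Fix a topological order for each covered DAG $G$.

(a) The node in position $t$ has at least $t-1-K$ predecessors that are not its candidates. This gives at least $\binom{n-K}2$ edges, any subset of which can be added to $G$. Deleting the non-candidate edges recovers $G$, so all the resulting DAGs are distinct. Summing their scores by Lemma 1 gives the bound.

(b) For each of the last $\lfloor n/2\rfloor$ nodes, either keep its parent set $S$, or add $k$ predecessors to obtain an unlisted set $S'$. There are at least $(n/4)^k/(2\,k!)$ choices of $S'$. In a resulting DAG, the changed nodes are exactly those with unlisted parent sets. Hence that DAG arises from at most $\prod\binom{|S'|}{k}$ covered DAGs, the product being over the changed nodes. By Lemma 1,
$$\pi_i(S')\Big/\binom{|S'|}{k}\ \ge\ k!\,\Big(\frac{\varepsilon}{2n\sqrt{s+k+2}}\Big)^k\pi_i(S).$$
Summing over the choices and over $G$ gives the bound. ∎

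For example, the largest experiment in [17] has $n=107$ and $K=15$. With $N=100$, no choice of candidates has coverage above $0.30$. With $n=500$, $K=15$, and $N=400$, the bound is below $0.03$. The implementation in [17] also admits all small parent sets, an extension we treat in Section 5.

## 4 Coverage of optimal candidate parents

### 4.1 Model and main result

Let the data be independent draws from a Gaussian Bayesian network with DAG $G^*$ and correlation matrix $\Sigma$. Write $\sigma_{i|S}^2$ for the conditional variances under $\Sigma$ and $\rho_{ij|S}$ for the partial correlations. We let $n\to\infty$ and assume the following, for fixed $\Delta,h\ge1$ and $\beta,\gamma>0$.

- **A1.** In $G^*$, each node has at most $\Delta$ neighbors, and each directed path has at most $h$ edges.
- **A2.** The eigenvalues of $\Sigma$ lie in $[\beta,1/\beta]$.
- **A3.** For all $S\subseteq V\setminus\{i,j\}$, we have $|\rho_{ij|S}|\ge\beta$ if $i$ and $j$ are adjacent in $G^*$. The same holds if they are the ends of an unshielded triple whose middle node is a collider in $S$ or a non-collider outside $S$.
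- **A4.** $N\ge n^\gamma$, $\log(1/\omega)=O(\log n)$, and $D\log(en/D)=o(N)$. Also, $D$ exceeds a sufficiently large constant.

Assumption A3 is restricted strong faithfulness [15], with conditioning sets of all sizes. Assumption A4 permits unbounded indegree as soon as $N/n\to\infty$. The networks may be connected; Supplement A.3 gives examples.

Let $\mathcal H$ be the equivalence class of $G^*$. Let $Z_*$ be its total score and $p_*=Z_*/Z$ its posterior probability. Let $\mu_i(S)$ be the fraction of DAGs in $\mathcal H$ in which $i$ has parent set $S$. Define
$$c_*:=\frac{2}{\sqrt\pi\,n}\sum_{i,S}\mu_i(S)\frac{a_{|S|}}{\sigma_{i|S}},\qquad L:=\log\big(n\min\{n,1/\varepsilon\}\big),\qquad L_K:=\log\frac nK .$$
Note that $c_*=\Theta(1)$ and $\log n\le L\le2\log n$.

**Theorem 3.** *Assume A1–A4. There is a constant $K_0$ such that, for any sequence $K_0\le K\le n-1$,*
$$-\log p_*=(c_*+o_P(1))\,n\varepsilon\sqrt L\qquad\text{and}\qquad\frac{\log\mathrm{cov}_K}{\log p_*}=\sqrt{\frac{L_K}{L}}+o_P(1).$$
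*The second relation also holds for the coverage of the candidates that Algorithm 1 finds in polynomial time.*

If $n\varepsilon\le1$, then $L=2\log n$. If $n\varepsilon>1$ and $K=n^{o(1)}$, then both $p_*$ and $\mathrm{cov}_K$ tend to zero. Thus, for $K_0\le K=n^{o(1)}$,
$$\mathrm{cov}_K=p_*^{1/\sqrt2}+o_P(1).$$
In the limit, a coverage of $0.90$ requires that the true class alone have probability $0.86$. If $p_*\to1$ and $K=n^{\kappa+o(1)}$, the theorem gives
$$\frac{1-\mathrm{cov}_K}{1-p_*}\to\sqrt{\frac{1-\kappa}{2}}\quad\text{in probability.}$$
Keeping half of the mass outside the true class therefore takes $n^{1/2+o(1)}$ candidates, however large $N$ is.

### 4.2 Outline

The reason for the law is as follows. The log-likelihood ratio $y$ of a spurious edge has density about $e^{-y}/\sqrt{\pi y}$, while the posterior weight of the edge is proportional to $e^y$. The exponentials cancel, so the mass of spurious edges is spread uniformly in $\sqrt y$. This continues up to $y=L$, where either the $n^2$ edges run out or their weights reach 1. The $K$ best edges into a node only account for the range $y\ge L_K$.

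To prove this, we must control acyclicity, Markov equivalence, and the DAGs that misrepresent the true structure. Below, $c$ and $M$ are positive constants that may change from line to line.

**Near and far.** Call two nodes *near* if their distance in the skeleton of $G^*$ is at most $2h+1$, and *far* otherwise. At most $b=O(1)$ nodes are near any given node. Let $\mathrm{nb}(i)$ be the set of neighbors of $i$ in $G^*$.

Nodes at distance more than $2h$ have no common ancestor in $G^*$, so they are d-separated given the empty set. This has two consequences. First, the variables far from $i$ are jointly independent of those in $\mathrm{nb}(i)+i$. Second, in any $H\in\mathcal H$, all ancestors and descendants of $i$ are near $i$.

Call a DAG *regular* if its near edges form a member of $\mathcal H$, which we call its *base*.

**Weights of far parents.** Because the data are standardized, we may identify the centered data columns with vectors $x_1,\dots,x_n\in\mathbb R^m$, where $m=N-1$ and the rows are independent $\mathcal N(0,\Sigma)$. Let $r_{ij|S}$ be the sample partial correlation, and put
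$$w_i(S,F):=\frac{\pi_i(S\cup F)}{\pi_i(S)},\qquad y_{ijS}:=-\frac m2\log(1-r_{ij|S}^2),\qquad\bar w_{ijS}:=\frac\varepsilon n\,\frac{a_{|S|}}{\sigma_{i|S}}\,e^{y_{ijS}} .$$

We use *rotation invariance* in the following form. Suppose that, given some columns including $x_i$ and $x_S$, the vector $x_j$ is standard Gaussian. Alternatively, suppose that, given some columns including $x_j$ and $x_S$, the vector $x_i$ is a linear combination of $x_S$ plus spherical Gaussian noise. In either case $r_{ij|S}^2\sim\mathrm{Beta}(\frac12,\frac{m-|S|-1}2)$, independently of the given columns.

The next two results assume A1–A4. They are proved in Supplements A and B.

**Lemma 4.** *There is an event $\mathcal E$ of probability $1-o(1)$ with the following properties. They hold uniformly over $i$, over $S$ of bounded size, and over $j$ and $F$ whose variables are independent of those in $S+i$.*

*(a) On $\mathcal E$, we have $y_{ijS}=O(\log n)$ and $w_i(S,\{j\})=(1+o(1))\,\bar w_{ijS}$.*

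*(b) For $0\le t\le t'=O(\log n)$, we have $\Pr(y_{ijS}\ge t)\le2e^{-t}$ and*
$$\mathbb E\big[e^{y_{ijS}};\,t\le y_{ijS}\le t'\big]=(1+o(1))\tfrac2{\sqrt\pi}\big(\sqrt{t'}-\sqrt t\big).$$

*(c) For all $k\ge1$, we have $\mathbb E\big[\sum_{|F|=k}w_i(S,F);\,\mathcal E\big]\le(M\varepsilon\sqrt{\log n})^k$.*

Let $Z^{\rm reg}(C)$ be the total score of the regular DAGs in which the far parents of each node $i$ belong to $C_i$.

**Proposition 5.** *There is a random variable $Y=O_P(\varepsilon\log^Mn)$ such that $Z(C)\le(1+Y)Z^{\rm reg}(C)$ for all $C$. The posterior probability of the irregular DAGs is at most $Y$.*

This bound is relative to $Z^{\rm reg}(C)$, so it remains useful when the coverage is exponentially small.

The last tool shows that acyclicity costs little. Call a node of a regular DAG *clean* if none of its descendants in the base is an endpoint of a far edge.

**Lemma 6.** *Let $I$ be a set of clean nodes of a regular DAG $G$. For $i\in I$, let $u_i(F)\ge0$ be weights on the nonempty sets of at most $k$ nodes far from $i$, with total $U_i\le\eta\le1/(kb)$. Put $u_i(\emptyset)=1$. Sum $\prod_{i\in I}u_i(F_i)$ over the choices $(F_i)$ for which adding $F_i$ to the parents of each $i$ leaves $G$ acyclic. This sum is at least $\prod_{i\in I}\big(1+(1-kb\eta)U_i\big)$.*

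*Proof.* We insert the nodes of $I$ one at a time. Normalize the sum over the nodes inserted so far into a probability distribution. Deleting edges preserves acyclicity, so each of these nodes $i'$ has $F_{i'}\ne\emptyset$ with probability at most $\eta$.

Adding $F$ to the parents of the next node $i$ creates a cycle only if there is a path from $i$ to some $j\in F$. A path of $G$ that starts at a clean node stays in the base, and $j$ is far from $i$. So the path contains an added edge. The last such edge enters a clean node $i'$, which is then an ancestor of $j$ in the base. There are at most $kb$ possibilities for $i'$. Hence each $F$ can be added with probability at least $1-kb\eta$. ∎

Put
$$\lambda:=n\varepsilon\sqrt{\log n},\qquad\lambda_K:=c_*n\varepsilon\big(\sqrt L-\sqrt{L_K}\big),\qquad\phi:=\log\log n .$$
The next two subsections prove that
$$\log(Z_K/Z_*)=\lambda_K+o_P(\lambda),\tag{3}$$
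with the lower bound attained by Algorithm 1. Since $Z_{n-1}=Z$ and $L_{n-1}\to0$, Theorem 3 follows. In sums over $i,j,S,F$, we always take $S\subseteq\mathrm{nb}(i)$, and we take $j$ and $F\neq\emptyset$ far from $i$.

### 4.3 Selecting the candidates

> **Algorithm 1** Selection of $K$ candidate parents, given $\Delta$, $h$, and $\beta$
>
> 1. *Skeleton.* Join $i$ and $j$ if $|r_{ij|S}|\ge\beta/2$ for all $S$ of size at most $\Delta$.
> 2. *Screening.* Let $J_i$ consist of the nodes $j$ far from $i$ such that $y_{ijS}\ge L_K+\phi$ for some $S\subseteq\mathrm{nb}(i)$.
> 3. *Output.* If $|J_i|\le K-\Delta$, let $C_i=\mathrm{nb}(i)\cup J_i$. Otherwise say that $i$ *overflows*, and let $C_i=\mathrm{nb}(i)$.

Step 1 is the usual constraint-based test [14]. On $\mathcal E$, the sample partial correlations are uniformly within $o(1)$ of the true ones (Supplement A.1), so it returns the true skeleton. We take $K_0=2(\Delta+b)$.

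Define
$$\xi_{ijS}:=\bar w_{ijS}\,\mathbf 1[L_K+\phi\le y_{ijS}\le L-\phi],\qquad\xi_{iS}:=\sum_j\xi_{ijS},\qquad\xi:=\sum_{i,S}\mu_i(S)\,\xi_{iS}.$$
The interval is nonempty because $L-L_K=\Omega(\log n)$. By Lemma 4(b), $\mathbb E\xi_{iS}=O(\lambda/n)$ and $\mathbb E\xi=\lambda_K+o(\lambda)$. Every term $\xi_{ijS}$ is at most
$$\xi_{\max}=O\big(\min\{1,n\varepsilon\}/\log n\big).$$

*Concentration.* By rotation invariance, $\xi_{ijS}$ and $\xi_{i'j'S'}$ are independent unless both $i'$ and $j'$ are within distance $2h+2$ of $\{i,j\}$. So each term is correlated with $O(1)$ others, and $\mathrm{Var}\,\xi=O(\xi_{\max}\lambda)=o(\lambda^2)$. Hence $\xi=\lambda_K+o_P(\lambda)$.

*Overflow.* Fix $j$ and $S$. If $i$ overflows, then at least $K-\Delta-b\ge K/2$ members of $J_i$ are far from $j$. Given $x_i$, $x_{\mathrm{nb}(i)}$, and $x_j$, the expected number of such members is at most $2^{\Delta+1}ne^{-L_K-\phi}=O(K/\log n)$. Markov's inequality, summed over $j$, gives
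$$\mathbb E[\xi_{iS};\ i\text{ overflows}]=o(\lambda/n).$$

*Capping.* Let $\eta=1/\sqrt{\log n}$. The same count of correlated terms gives
$$\mathbb E(\xi_{iS}-\eta)_+\le\mathbb E\xi_{iS}^2/\eta\le\mathbb E\xi_{iS}\,\big(\mathbb E\xi_{iS}+M\xi_{\max}\big)/\eta=o(\lambda/n).$$

Let $U_{iS}=0$ if $i$ overflows, and $U_{iS}=\min\{\xi_{iS},\eta\}$ otherwise. The three estimates show that $\sum_{i,S}\mu_i(S)U_{iS}=\lambda_K+o_P(\lambda)$.

Now work on $\mathcal E$ and apply Lemma 6 to each $H\in\mathcal H$, with $I=V$ and $k=1$. For $S=\mathrm{pa}_H(i)$, take $u_i(\{j\})$ proportional to $\xi_{ijS}$, with total $(1-o(1))U_{iS}$. By Lemma 4(a) we can ensure $u_i(\{j\})\le w_i(S,\{j\})$. Only nodes of $C_i$ receive positive weight. Therefore
$$\frac{Z(C)}{Z_*}\ge\frac1{|\mathcal H|}\sum_{H}\prod_i\big(1+(1-o(1))\,U_{i,\mathrm{pa}_H(i)}\big).$$
By Jensen's inequality and $U_{iS}\le\eta=o(1)$, we get $\log(Z(C)/Z_*)\ge\lambda_K-o_P(\lambda)$.

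### 4.4 No selection does better

Let $C$ be any tuple of candidate sets of size at most $K$. In a regular DAG, call a node $i$ with base parents $S$ *ordinary* if it has no far parent, or if it has just one far parent $j$ and $L_K\le y_{ijS}\le L+\phi$. Let $Z_0$ be the total score of the regular DAGs whose nodes are all ordinary. It does not depend on $C$.

Deleting the far parents of the other nodes shows that
$$\log Z^{\rm reg}(C)\le\log Z_0+\sum\log\big(1+w_i(S,F)\big),$$
where the sum is over the triples $(i,S,F)$ with $F\subseteq C_i$ that are not ordinary. These are of three kinds, which we bound by Lemma 4.

1. The sets with $|F|\ge2$ contribute $O_P(n\varepsilon^2\log n)$ in total.
2. There are $O(nK)$ singletons with $y<L_K$, each of weight $O(\varepsilon/K)$. They contribute $O(n\varepsilon)$.
3. The expected number of all singletons with $y>L+\phi$ is $O(n^2e^{-L}/\log n)$. If $n\varepsilon\le1$, there are none, with probability $1-o(1)$. Otherwise there are $O_P(n\varepsilon/\log n)$ of them, and each contributes $O(\log n)$.

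Each contribution is $o_P(\lambda)$, uniformly in $C$. By Proposition 5,
$$\log Z_K\le\log Z_0+o_P(\lambda).$$

Write $Z_0/Z_*$ as a sum over the regular DAGs with at most one far parent per node. Replace the factor of each far edge by $(1+\delta_n)\,\bar w_{ijS}\,\mathbf 1[L_K\le y_{ijS}\le L+\phi]$, where $\delta_n\to0$ bounds the error in Lemma 4(a). Call the result $e^\Psi$. Then $\Psi\ge0$, and $Z_0/Z_*\le e^\Psi$ on $\mathcal E$.

Within one term of this sum, the statistics $y_{ijS}$ are independent. Indeed, a topological order of the DAG is also one of its base. Given its predecessors, $x_i$ is therefore a regression on its base parents plus spherical noise, and rotation invariance applies. Taking expectations term by term and then dropping acyclicity, we obtain
$$\mathbb Ee^\Psi\le\frac1{|\mathcal H|}\sum_H\exp\Big(\sum_i\psi_i(\mathrm{pa}_H(i))\Big).$$
Here $\psi_i(S)$ is the sum over $j$ of the expected factors. By Lemma 4(b), $\psi_i(S)=O(\lambda/n)=o(1)$ and $\sum_{i,S}\mu_i(S)\psi_i(S)=\lambda_K+o(\lambda)$.

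The members of $\mathcal H$ are obtained by orienting the undirected components of the essential graph independently, each acyclically and without v-structures [1]. Such an orientation has a unique source, which is an ancestor of the whole component. So the components have at most $b$ nodes. For a uniform $H$, the exponent above is thus a sum of independent nonnegative variables, each $o(1)$. Consequently,
$$\mathbb E\Psi\le\log\mathbb Ee^\Psi\le(1+o(1))\sum_{i,S}\mu_i(S)\psi_i(S)=\lambda_K+o(\lambda).$$

On the other hand, Section 4.3 gives $\Psi\ge\log(Z_K/Z_*)-o_P(\lambda)\ge\lambda_K-o_P(\lambda)$. Since $\Psi\ge0$ and $\lambda_K=O(\lambda)$, bounded convergence yields $\mathbb E(\lambda_K-\Psi)_+=o(\lambda)$. Therefore
$$\mathbb E|\Psi-\lambda_K|=\mathbb E\Psi-\lambda_K+2\,\mathbb E(\lambda_K-\Psi)_+=o(\lambda).$$
This proves (3), and with it Theorem 3. ∎

## 5 Parents outside the candidates

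Fix integers $q,d\ge0$. Call a parent set of $i$ *admissible* if it has at most $q$ nodes outside $C_i$, or at most $d$ nodes in all. *BiDAG* has $(q,d)=(1,0)$, and the experiments with *Gadget* have $(q,d)=(0,3)$.

**Theorem 7.** *Assume A1–A4 and $\Delta\le K\le n^{1-\delta}$ for a fixed $0<\delta<1$. Suppose that $\Omega(n)$ nodes of $G^*$ have at least $d-q$ parents, which is automatic if $d\le q$. Let*
$$\Lambda:=n\big(\varepsilon\sqrt{\log n}\big)^{q+1}.$$
*The coverage of the admissible sets, maximized over the candidates, tends in probability to 1 if $\Lambda\to0$, and to 0 if $\Lambda\to\infty$.*

*Proof.* Deleting edges preserves acyclicity, so the posterior probability that $\mathrm{pa}(i)=S\cup F$ is at most $w_i(S,F)$.

Suppose $\Lambda\to0$, and take $C_i=\mathrm{nb}(i)$. An uncovered DAG is irregular or has a node with more than $q$ far parents. By Proposition 5 and Lemma 4(c), the uncovered mass is $o_P(1)+O_P(\Lambda)$.

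Suppose now that $\Lambda\to\infty$. We first show that, with probability $1-o(1)$, simultaneously for all $i$, $S$, and $C_i$,
$$\sum_{|F|=q+1,\ F\cap C_i=\emptyset}w_i(S,F)\ \ge\ U:=c\Lambda/n.\tag{4}$$

Fix $i$, and let $P$ consist of $S$ and at most $q$ nodes far from $i$. Choose $\Omega(n)$ nodes $j$ that are far from each other and from $P+i$. The variables $\min\{e^{y_{ijP}},n^{\delta/4}\}$ are independent, and their means are $\Omega(\sqrt{\log n})$ by Lemma 4(b). By Hoeffding's inequality their sum is $\Omega(n\sqrt{\log n})$, except with probability $\exp(-cn^{1-\delta/2})$. A union bound covers all $i$ and $P$.

Removing any $K$ terms from such a sum loses only $o(n)$. By Lemma 4(a), the weights $w_i(P,\{j\})$ of the far non-candidates $j$ thus add up to at least $c\varepsilon\sqrt{\log n}$. Applying this $q+1$ times and dividing by $(q+1)!$ gives (4).

Call a DAG *typical* if it is regular and has at most $n/\log n$ far edges. The posterior mean number of far edges, counted on regular DAGs, is at most $\sum_{i,S,F}|F|\,w_i(S,F)=O_P(\lambda)$. So the typical DAGs have mass $1-o_P(1)$.

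In a typical DAG, at most $2bn/\log n$ nodes are not clean. The multiset of indegrees is constant on $\mathcal H$, so there are $\Omega(n)$ clean nodes with at least $d-q$ parents. For each typical covered DAG, apply Lemma 6 to these nodes, with the weights in (4) scaled down to total $U=o(1)$.

In a resulting DAG, the changed nodes are exactly those with inadmissible parent sets, and deleting their far parents recovers the original DAG. So the resulting DAGs are distinct. The typical covered DAGs therefore have mass at most $(1+U/2)^{-\Omega(n)}=e^{-\Omega(\Lambda)}$. ∎

Viinikka et al. close by asking whether long lists of high-scoring parent sets could be put to use. We can say how long such lists have to be.

**Corollary 8.** *Assume A1–A4 with $\omega=1$ and $N=\Theta(n^\gamma)$, where $\gamma<2$ and $2/\gamma$ is not an integer. Let $q=\lfloor2/\gamma\rfloor$. Lists of $O(n^q)$ parent sets per node can achieve coverage $1-o_P(1)$. For some $c>0$, the best lists of at most $cn^q$ parent sets per node have coverage $o_P(1)$.*

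*Proof.* The first claim is Theorem 7 with $K=\Delta$ and $d=0$. It also shows that DAGs with an indegree above $\Delta+q$ have mass $o_P(1)$. Remove the larger sets from the lists, and apply Theorem 2(b) with $s=\Delta+q$ and $k=q$. The bound tends to zero because $n\varepsilon^q\to\infty$. ∎

Outside parents are thus optimal, up to a constant factor in the list length. The lower bound applies to any pruning rule that keeps a constant fraction of the mass, including that of [11] when used with this score.

## 6 Concluding remarks

In the setting studied here, the mass that candidate parents miss is spread over very many weak edges. Raising $K$ from a constant to $n^{1-\delta}$ changes only the constant in the sample size threshold, whereas each outside parent changes its exponent. In terms of table size, one outside parent costs as much as $\log_2n$ further candidates.

We end with two remarks. First, coverage is a demanding criterion. By Proposition 5 and Lemma 4(c), the true neighbors already have *mean* coverage $1-o_P(1)$, even when the coverage tends to zero. A high mean coverage therefore does not certify the joint distribution of the sampled DAGs. Conversely, a low coverage does not by itself imply poor estimates of single edges or causal effects.

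Second, Theorem 2 holds at every finite size, but the other results are asymptotic, and convergence in Theorem 3 may be slow. They also assume bounded depth and strong faithfulness, and an indegree bound when $N=O(n)$. We leave open the corresponding laws for deep networks and for discrete scores.

---

# Supplement

## A Gaussian estimates

### A.1 The event $\mathcal E$

Let $i\notin P$ and $s=|P|\le D$. Write the population regression as $x_i=x_P\theta+\sigma_{i|P}z$, where $z$ is standard Gaussian and independent of $x_P$. Split $z=z'+z''$ into its components in and orthogonal to the span of $x_P$. The residual sum of squares and the maximized regression likelihood are
$$v_i(P)=\sigma_{i|P}^2\|z''\|^2,\qquad\hat f_i(P)=\big(2\pi e\,v_i(P)/m\big)^{-m/2}.$$

Let $t_s=4\sqrt{(s+1)\log n}$. The event $\mathcal E$ consists of the following conditions, where $\eta_n\to0$ sufficiently slowly.

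- **E1.** For all $A$ with $|A|\le D+2$, we have $\|x_A^{\mathsf T}x_A/m-\Sigma_{AA}\|\le\eta_n$ in operator norm.
- **E2.** For all $(i,P)$, we have $\|z'\|\le t_s$, $\big|\|z''\|-\sqrt{m-s}\big|\le t_s$, and $\|z''\|\ge\sqrt m/2$.

The singular values of an $m\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt m$, except with probability $2e^{-t^2/2}$ [4]. By A4, $D=o(N)$ and there are $e^{o(N)}$ sets $A$. So E1 has probability $1-o(1)$. Together with A2, it implies, uniformly,
$$v_i(P)=(1+o(1))\,m\sigma_{i|P}^2,\qquad r_{ij|P}=\rho_{ij|P}+o(1).$$
In particular, it implies the last condition in E2.

A $\chi_k$ variable lies within $1+t$ of $\sqrt k$, except with probability $2e^{-t^2/2}$. Take $t=t_s/2$ and sum over $s$ and over the at most $n^{s+1}$ pairs $(i,P)$. This gives $\Pr(\mathcal E)=1-o(1)$.

Next we compare the scores with $\hat f_i$. The quantity $R_{i|P}$ is the minimum of the quadratic form of $R$ over the vectors supported on $P+i$ whose $i$th entry is 1. The least squares coefficients have bounded norm on $\mathcal E$. Hence
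$$R_{i|P}=Nv_i(P)/\|x_i\|^2+O(1)=\Theta(N).$$
Also $|R_{PP}|=e^{O(s)}N^s$. The ratio of gamma functions in (1) is $e^{O(s+1)}N^{s/2}/\sqrt{s!}$ times its value at $s=0$. So, on $\mathcal E$,
$$\pi_i(P)=\zeta_i\,e^{O(s+1)}\,\frac{\varepsilon^s}{\sqrt{s!}\,\binom{n-1}{s}}\,\hat f_i(P),\tag{5}$$
where $\zeta_i$ does not depend on $P$.

### A.2 Proof of Lemma 4

Let $s=|S|$, $k=|F|$, and $u=1-v_i(S\cup F)/v_i(S)$. The population regressions of $x_i$ on $S$ and on $S\cup F$ coincide. Hence $u\sim\mathrm{Beta}(\frac k2,\frac{m-s-k}2)$. On $\mathcal E$, conditions E1 and E2 give
$$u\le u_0:=\min\{1/2,\ Mk\log n/N\}.$$

(a) For $k=1$ we have $u=r^2$, where $r=r_{ij|S}$. So $r=o(1)$ and $y_{ijS}=O(\log n)$.

In (2), $R_{i|S+j}/R_{i|S}=1-\tilde r^2$, where $\tilde r$ is the partial correlation computed from $R/N=\hat\Sigma+I/(2N)$. Partial correlation is Lipschitz on well-conditioned matrices of bounded size, so $\tilde r=r+O(1/N)$. The last factor of (2) is therefore $(1+o(1))e^{y_{ijS}}$. Furthermore, $R_{i|S}\sim N\sigma_{i|S}^2$, $R_{j|S}\sim N$, and $g(N+s+3)\sim\sqrt{N/2}$. Substituting into (2) gives the claim.

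(b) The law $\mathrm{Beta}(\frac12,a)$ is stochastically dominated by $\mathrm{Beta}(1,a)$. So
$$\Pr(r^2\ge x)\le(1-x)^{(m-s-1)/2}.\tag{6}$$
Taking $x=1-e^{-2t/m}$ gives the tail bound. By a change of variables, the density of $y_{ijS}$ is
$$\frac{2\,(1-e^{-2y/m})^{-1/2}\,e^{-y(m-s-1)/m}}{m\,\mathrm B(\frac12,\frac{m-s-1}2)}=(1+o(1))\frac{e^{-y}}{\sqrt{\pi y}},$$
uniformly for $0<y=O(\log n)$. Multiply by $e^y$ and integrate.

(c) We have $\hat f_i(S\cup F)/\hat f_i(S)=(1-u)^{-m/2}$. Using $g(x)\le\sqrt{x/2}$ to bound the beta function,
$$\mathbb E\big[(1-u)^{-m/2};\,u\le u_0\big]=\int_0^{u_0}\frac{u^{k/2-1}(1-u)^{-(s+k)/2-1}}{\mathrm B(\frac k2,\frac{m-s-k}2)}\,du\le M^k\frac{(mu_0/2)^{k/2}}{\Gamma(k/2+1)}\le(M\log n)^{k/2}.$$
There are at most $\binom{n-1-s}k$ sets $F$, and
$$\binom{n-1}{s}\binom{n-1-s}{k}\Big/\binom{n-1}{s+k}=\binom{s+k}{k}\le2^{s+k}.\tag{7}$$
The claim now follows from (5). ∎

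### A.3 Examples

Disjoint copies of any fixed faithful Gaussian network satisfy A1–A3.

For connected examples, take any DAG that satisfies A1 and whose skeleton has no 4-cycles. Give it unit error variances and a matrix $B$ of edge weights with magnitudes in $[\tau/2,\tau]$. Put $E=B+B^{\mathsf T}$. The precision matrix of the variables in $A=S+i+j$ is a Schur complement of $(I-B)^{\mathsf T}(I-B)$. In operator norm, it equals
$$I-E_{AA}+(B^{\mathsf T}B)_{AA}-E_{AA^c}E_{A^cA}+O(\tau^3).$$
For an edge, the entry $ij$ is, up to sign, the edge weight plus $O(\tau^2)$. For a triple as in A3, the middle node is the only common neighbor of $i$ and $j$. The entry is then, up to sign, the product of the two edge weights plus $O(\tau^3)$. So A2 and A3 hold for a sufficiently small constant $\tau$ depending on $\Delta$.

## B Irregular DAGs: proof of Proposition 5

We repair each irregular DAG locally. We then bound the total weight of all repairs by a change of measure.

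### B.1 Repairing a DAG

Let $G$ be irregular, with indegrees at most $D$, and fix a topological order of it. Define two sets of nodes.

- $B_1$ contains each $i$ that has a predecessor $j\notin\mathrm{pa}_G(i)$ with $|\rho_{ij|\mathrm{pa}_G(i)}|\ge\beta$. We call $j$ a *witness* for $i$.
- $B_2$ contains each $i$ that has a near parent outside $\mathrm{nb}(i)$.

Let $B=B_1\cup B_2$. Let $A$ be the set of nodes that have no ancestor in $B$, with respect to $G^*$. No edge of $G^*$ enters $A$ from outside.

We claim that the near edges of $G$ within $A$ have the same skeleton and v-structures as $G^*[A]$. The argument is a local version of the familiar one for restricted faithfulness (cf. [12]).

If two neighbors in $G^*$ are not adjacent in $G$, then the later one is in $B_1$ by A3. An extra near edge has its head in $B_2$. So the skeletons agree.

Now let $i-k-j$ be an unshielded triple in $A$, with $j$ preceding $i$. Then $k\in\mathrm{pa}_G(i)$ exactly when $k$ is a non-collider in $G$. If its status differed in $G^*$, then A3 would put $i$ in $B_1$. This proves the claim.

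Let $H$ be obtained from $G^*$ by orienting the edges within $A$ as in $G$. Since no edge enters $A$, the graph $H$ is acyclic and has the v-structures of $G^*$. Thus $H\in\mathcal H$ [16].

A node at distance more than $h+1$ from $B$ lies in $A$ together with its neighbors. Its near parents in $G$ are therefore its parents in $H$. In particular, $B\ne\emptyset$, because $G$ is irregular.

Let $W$ consist of the ancestors, in $H$, of the nodes within distance $h+1$ of $B$. Then $W$ contains $B$ and lies within bounded distance of it. For $i\in W$, put $P_i=\mathrm{pa}_G(i)$ and $S_i=\mathrm{pa}_H(i)$. Form $G^\circ$ from $G$ by replacing each $P_i$ by $S_i$.

No edge of $G^\circ$ enters $W$. The graph agrees with $H$ within $W$ and with $G$ outside it, so it is acyclic. It is regular with base $H$, and its far edges are edges of $G$. Moreover,
$$\pi(G)=\pi(G^\circ)\prod_{i\in W}\frac{\pi_i(P_i)}{\pi_i(S_i)} .$$

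The DAG $G$ is determined by $G^\circ$ and the *record* $\big(B_1,B_2,W,(S_i,P_i)_{i\in W}\big)$. The set of records that occur does not depend on the data. Let $Y$ be the sum of $\prod_{i\in W}\pi_i(P_i)/\pi_i(S_i)$ over these records. For every $C$, the irregular DAGs covered by $C$ have total score at most $YZ^{\rm reg}(C)$. Both assertions of the proposition follow once we bound $Y$.

### B.2 The weight of one record

We first integrate the maximized likelihood over $x_i$, as in normalized maximum likelihood [13]. Fix linearly independent columns $x_P$, and let $s=|P|$ and $k=m-s$. We claim that
$$\int\hat f_i(P)\,\mathbf 1[\text{E2 holds for }(i,P)]\,dx_i\le(M\log n)^{(s+1)/2}.\tag{8}$$

With $\varrho=\|z''\|$, we have $\hat f_i(P)\,dx_i=(2\pi e\varrho^2/m)^{-m/2}\,dz$. Since $\varrho\ge\sqrt m/2$, the base exceeds 1, so replacing the exponent $-m/2$ by $-k/2$ gives an upper bound. The ball $\|z'\|\le t_s$ has volume at most $(M\log n)^{s/2}$. In polar coordinates, the integral over $z''$ is
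$$\frac{2(m/2e)^{k/2}}{\Gamma(k/2)}\int\frac{d\varrho}{\varrho}\le\sqrt m\,e^{s/2}\cdot\frac{4t_s}{\sqrt m}.$$
Here we used $\Gamma(x)\ge\sqrt{2\pi/x}\,(x/e)^x$ and $(m/k)^{k/2}\le e^{s/2}$. This proves (8).

The integrand in (8) does not depend on the direction of $z''$. So if we also require $|r_{ij|P}|\ge\beta/2$ for a fixed column $x_j$, then (6) improves the bound by a factor $(1-\beta^2/4)^{(m-s-1)/2}\le e^{-cN}$.

Now fix a record, and fix one DAG $G$ that produces it, with its order and its $H$. The true density of the data factorizes along $H$ as $\prod_if_i(x_i\mid x_{\mathrm{pa}_H(i)})$. For $i\in W$ we have $f_i\le\hat f_i(S_i)$. Therefore
$$\mathbb E\Big[\prod_{i\in W}\frac{\hat f_i(P_i)}{\hat f_i(S_i)};\,\mathcal E\Big]\le\int_{\mathcal E}\ \prod_{i\in W}\hat f_i(P_i)\prod_{i\notin W}f_i\ dx .$$

Enlarge the domain by keeping only two kinds of conditions: E2 for each $(i,P_i)$, and $|r_{ij|P_i}|\ge\beta/2$ for each $i\in B_1$ and its witness $j$. For $i\notin W$ we have $\mathrm{pa}_H(i)\subseteq\mathrm{pa}_G(i)$. So the factor and the conditions of every node involve only that node and its predecessors in the order of $G$.

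Integrate the columns in reverse order. The nodes outside $W$ contribute 1, and (8) applies to the others. We get
$$\mathbb E\Big[\prod_{i\in W}\frac{\hat f_i(P_i)}{\hat f_i(S_i)};\,\mathcal E\Big]\le e^{-cN|B_1|}\prod_{i\in W}(M\log n)^{(|P_i|+1)/2}.\tag{9}$$

### B.3 Summing over records

By (5) and (9), a record contributes to $\mathbb E[Y;\mathcal E]$ at most
$$e^{-cN|B_1|}\prod_{i\in W}(M\log n)^{(|P_i|+1)/2}\,\frac{\varepsilon^{|P_i|}}{\binom{n-1}{|P_i|}}\Big(\frac n\varepsilon\Big)^{|S_i|}.$$

Let $Q_i$ be the near part of $P_i$, so that $|Q_i|\le b$. Fix everything in the record except the far parts, and sum the bound over these. By (7), the sum for each node is dominated by a geometric series with ratio $M\varepsilon\sqrt{\log n}=o(1)$. The result is at most
$$e^{-cN|B_1|}\,(\log n)^{M|W|}\,(\varepsilon/n)^{\sum_{i\in W}(|Q_i|-|S_i|)} .$$

The last exponent is the number of near edges of $G$ minus the number of edges of $G^*$. Each node of $B_2$ is the head of an extra near edge, and each missing edge has an endpoint in $B_1$. So the exponent is at least $|B_2|-\Delta|B_1|$.

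Given $B_1$ and $B_2$, we have $|W|=O(|B|)$, and there are $e^{O(|B|)}$ choices of $W$ and $(S_i,Q_i)_{i\in W}$. Summing over $(B_1,B_2)\ne(\emptyset,\emptyset)$ gives
$$\mathbb E[Y;\mathcal E]\le\Big(1+e^{-cN}(n/\varepsilon)^\Delta\log^Mn\Big)^n\Big(1+\frac\varepsilon n\log^Mn\Big)^n-1 .$$
By A4, $\log(n/\varepsilon)=o(N)$ and $\varepsilon\le n^{-\gamma/2}$. So the right-hand side is $O(\varepsilon\log^Mn)$, and Markov's inequality completes the proof. ∎
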